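# Quantum hypothesis testing and the local flexibility of the strong converse exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the strong converse exponent of an explicit pair of probability distributions can be modified on an arbitrarily short interval of rates above the relative entropy, and left unchanged at all other rates, by passing to states of one qubit with a continuous classical label. The modification may be any sufficiently small multiple of a Gevrey function of order less than $2$ supported in that interval.

This follows from a theorem prescribing the sandwiched Rényi quantities $Q_\alpha$ at all orders $\alpha>0$ simultaneously. A sufficiently small, compactly supported perturbation of the classical $Q_\alpha$, vanishing at $\alpha=1$, is realized by such states if its $k$th derivative in $1/\alpha$ grows at most like $T^k(k!)^2$ with $T<1/\pi$. We prove that the constant $1/\pi$ is optimal. As a consequence, for these states the sandwiched Rényi relative entropies of orders $2,3,\ldots$ do not determine the relative entropy, even when $\rho\le5\sigma$.

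## I. Introduction

The trade-off between the two errors in testing a probability distribution $p$ against another one, $q$, is described by the function

$$
Q_\alpha(p\|q):=\int (dp/dq)^\alpha\,dq;
$$

see [2, 3]. This is a Laplace transform in $\alpha$, and hence it is very rigid. Its finite values on any interval of orders determine all the others, and even determine the pair up to interconversion [4]. If $dp/dq$ is bounded, the integer orders suffice.

For quantum states, two extensions of this function are relevant:

$$
Q^{\rm(old)}_\alpha(\rho\|\sigma):=\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha},\qquad
Q^{\rm(new)}_\alpha(\rho\|\sigma):=\operatorname{Tr}\Big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha .
$$

Each defines a Rényi relative entropy by $D_\alpha=\frac1{\alpha-1}\log Q_\alpha$. The first one gives the quantum Hoeffding bound [5, 6]. It has the classical rigidity in $\alpha$, because it coincides with the classical function of the Nussbaum–Szkoła distributions [7].

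The second, sandwiched version was introduced in [8, 9], and we denote it simply by $Q_\alpha$. Mosonyi and Ogawa [1, Theorem IV.10] proved that if the type II error decays at rate $r$, then the best exponent of the type I success probability is

$$
B_e^*(r|\rho\|\sigma)=\sup_{0\le u<1}\{ur-\tilde\psi(u)\},\qquad
\tilde\psi(u):=(1-u)\log Q_{1/(1-u)}(\rho\|\sigma). \tag{1}
$$

Their proof obtains $\log Q_\alpha$ as a limit of normalized classical quantities, and in this way they show that it is convex in $\alpha\ge1$ [1, Corollary III.11]. One may ask how much more of the classical structure survives the limit, and which functions of $r$ can appear in (1).

For a fixed finite-dimensional pair, $Q_\alpha$ is real analytic in $\alpha$; the derivative of $D_\alpha$ at $\alpha=1$ was computed in [10]. The sandwiched divergences were extended to von Neumann algebras in [11, 12]. Formula (1) was extended to separable Hilbert spaces in [13] and to injective algebras in [14]. Recently, Kibe and Roy [15] identified the left derivative of $\tilde\psi$ on an arbitrary algebra. These works establish properties that every exponent must have. We are not aware of an earlier result in the opposite direction, constructing states with a prescribed exponent.

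In this paper we give such a construction near one fixed classical pair. On $[0,\infty]$, let

$$
q(d\tau):=\frac{d\tau}{2(1+\tau)^2},\qquad q(\{\infty\}):=\frac12,\qquad \frac{dp}{dq}(\tau):=\lambda e^{-\tau}, \tag{2}
$$

where $\lambda=4.95\ldots$ is the normalizing constant. For a smooth function $f$ and $T>0$, put

$$
\|f\|_T:=\sup_{k\ge0}\ \sup_v\frac{|f^{(k)}(v)|}{T^k(k!)^2}.
$$

Let $f$ be real, with $f(1)=0$ and with support in a given compact subset of $(0,\infty)$. We show (Theorem III.5) that if $T<1/\pi$ and $\|f\|_T$ is small enough, then

$$
Q_\alpha(\rho\|\sigma)=Q_\alpha(p\|q)+f(1/\alpha)\qquad\text{for every }\alpha>0 \tag{3}
$$

for some states $\rho\le5\sigma$ of a qubit with a continuous classical label. Conversely (Corollary III.8), (3) forces $\|f\|_T<\infty$ for every $T>1/\pi$. This holds for labelled systems of any dimension, and also for density operators on a separable Hilbert space.

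From this we derive (Theorem IV.1) that the exponent of $(p,q)$ can be deformed inside any bounded window of rates above $D(p\|q)$, with no change outside the window. We also obtain states for which continuation from the integer orders, the step underlying replica computations such as [16], gives the wrong relative entropy (Corollary IV.3).

By analyticity, a nonzero $f$ in (3) requires both non-commutativity and an infinite system. Approximate versions do exist in the finite-dimensional setting of [1]. They exclude any dimension-independent way of recovering the exponent inside a window from approximate values outside it (Corollary IV.2).

The construction rests on an exact identity. We mix pure-versus-mixed qubit pairs with complex power weights, and find that the resulting function of $\alpha$ has a single pole in the right half-plane, at a point that we can choose. Dyn'kin's pseudoanalytic extension [17] writes $f$ as a superposition of such poles. The same identity with real powers then makes the weights positive.

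## II. Preliminaries

We write $v:=1/\alpha$ throughout. Powers of a positive semidefinite matrix are taken on its support. When $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, as we assume from now on,

$$
Q_\alpha(\rho\|\sigma)=\operatorname{Tr}\big(\rho^{1/2}\sigma^{v-1}\rho^{1/2}\big)^\alpha,\qquad Q_1(\rho\|\sigma)=\operatorname{Tr}\rho .
$$

For $c,c'>0$ we have $Q_\alpha(c\rho\|c'\sigma)=c^\alpha c'^{\,1-\alpha}Q_\alpha(\rho\|\sigma)$. The spectral projection of a Hermitian $A$ corresponding to $(c,\infty)$ is denoted by $\{A>c\}$, and $\{A\le c\}$ is its complement.

A *labelled state* of dimension $d$ is an integrable map $x\mapsto\rho_x$ from a standard measure space $(X,\mu)$ to the positive semidefinite $d\times d$ matrices, with $\int\operatorname{Tr}\rho_x\,d\mu=1$. A test on $n$ copies may read all $n$ labels and measure the $n$ quantum systems jointly. For a pair of labelled states,

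$$
Q_\alpha(\rho\|\sigma)=\int Q_\alpha(\rho_x\|\sigma_x)\,d\mu(x),
$$

and likewise for $Q_\alpha^{\rm(old)}$. Labelled states are the normal states of the injective von Neumann algebra $L^\infty(X,\mu)\otimes M_d$. In Section IV we use two results of Hiai and Mosonyi [14]:

- Formula (1) holds for normal states on an injective algebra, provided that $Q_\alpha<\infty$ for some $\alpha>1$.
- For $\alpha>1$, the values of $Q_\alpha$ on an increasing sequence of unital subalgebras generating the algebra increase to its value on the whole algebra.

A smooth function is *Gevrey of order $s>1$* if its derivatives of order $k$ are locally bounded by $C^{k+1}(k!)^s$. This class contains bump functions, is closed under products and composition, and satisfies the implicit function theorem [18]. If $s<2$, its compactly supported members satisfy $\|f\|_T<\infty$ for every $T>0$.

If $f$ is supported in a compact set $K$ and $\varphi$ is real analytic near $K$, then

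$$
\|\varphi f\|_T\le C_{\varphi,K,T}\,\|f\|_T. \tag{4}
$$

This follows from the Leibniz rule, since $|\varphi^{(j)}|\le C(T/2)^j(j!)^2$ on $K$.

The next lemma is a case of Dyn'kin's extension theorem [17]. We include the proof because we need the constant.

**Lemma II.1 (superposition of poles).** *Let $K\subset(0,\infty)$ be compact, let $0<\gamma<1/T$, and put $Z:=K+i[-1/T,1/T]$. If $f$ is supported in $K$ and $\|f\|_T<\infty$, then there is a continuous function $\phi$ on $Z$ such that*

$$
f(v)=\int_Z\frac{\phi(\zeta)}{v-\zeta}\,dA(\zeta)\quad(v\in\mathbb R),\qquad
|\phi(\zeta)|\le C\|f\|_T\,e^{-\gamma/|\operatorname{Im}\zeta|}.
$$

*Here $dA$ is the area measure, and $C$ depends only on $T$ and $\gamma$.*

*Proof.* Assume $\|f\|_T=1$ and choose $\theta\in(\gamma T,1)$. Let $\chi$ be smooth, supported in $[-1,1]$, and equal to $1$ on $[-\theta,\theta]$. With $\chi_k(y):=\chi((k+1)Ty)$, define

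$$
F(x+iy):=\sum_{k\ge0}f^{(k)}(x)\frac{(iy)^k}{k!}\chi_k(y).
$$

On the support of $\chi_k$ we have $T|y|\le1/(k+1)$. Since $k!/(k+1)^k\le e(k+1)e^{-k}$, the $k$th term and its first derivatives are $O((k+1)^3e^{-k})$. Thus $F$ is a $C^1$ extension of $f$ supported in $Z$, and

$$
2\bar\partial F=\sum_{k\ge0}\frac{(iy)^k}{k!}\Big[f^{(k+1)}(x)\,(\chi_k-\chi_{k+1})(y)+if^{(k)}(x)\,\chi_k'(y)\Big].
$$

The $k$th term here is again $O((k+1)^3e^{-k})$, and it vanishes unless $k+2\ge\theta/(T|y|)$. Hence $|\bar\partial F|\le Ce^{-\gamma/|y|}$. The Cauchy–Pompeiu formula gives the assertion with $\phi=\bar\partial F/\pi$. $\square$

Let $\mathcal C$ be the space of Laplace transforms

$$
h(\alpha)=\int_0^\infty e^{-\alpha\tau}g(\tau)\,d\tau\qquad\text{with}\qquad
\|h\|_{\mathcal C}:=\operatorname*{ess\,sup}_{\tau\ge0}\,(1+\tau)^2|g(\tau)|<\infty .
$$

We call $g$ the density of $h$. Small real elements of $\mathcal C$ will be realized by changing the classical weights in (2).

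**Lemma II.2.**

*(i) If $h$ is holomorphic on $\operatorname{Re}\alpha>0$ and $|h|,|h''|\le M|1+\alpha|^{-2}$ there, then $\|h\|_{\mathcal C}\le2M$.*

*(ii) If $h\in\mathcal C$, $\operatorname{Re}\beta>0$ and $h(\beta)=0$, then $\|h/(\alpha-\beta)\|_{\mathcal C}\le\|h\|_{\mathcal C}/\operatorname{Re}\beta$.*

*(iii) $\mathcal C$ is stable under multiplication by the Laplace transform of any signed measure $\nu$ on $[0,\infty)$ with $\int(1+\tau)^2\,d|\nu|<\infty$.*

*Proof.* (i) The inverse transform $g(\tau)=\frac1{2\pi i}\int_{\operatorname{Re}\alpha=c}e^{\alpha\tau}h(\alpha)\,d\alpha$ does not depend on $c>0$. Letting $c\to\infty$ shows that it vanishes for $\tau<0$, and letting $c\to0$ gives $|g|\le M/2$. Two integrations by parts give $\tau^2|g|\le M/2$ in the same way.

(ii) The function $(h(\alpha)-h(\beta))/(\alpha-\beta)$ has density $-\int_\tau^\infty e^{-\beta(\tau'-\tau)}g(\tau')\,d\tau'$.

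(iii) Apply $1+\tau\le(1+\tau-\tau')(1+\tau')$, valid for $0\le\tau'\le\tau$, to the convolution $g*\nu$. $\square$

## III. Prescribing the sandwiched Rényi relative entropies

### A. Mixtures of qubit pairs

Fix a nonempty compact set $K\subset(0,\infty)$ and $0<T<1/\pi$. Choose $\gamma$ and $\eta\in(0,1)$ such that

$$
\pi(1+\eta+\eta\max K)<\gamma<1/T, \tag{5}
$$

and put $\kappa:=\eta/4$. Let $Z$ be as in Lemma II.1. In this subsection and the next, constants $C$ depend only on these choices.

For $t,s\in(0,1]$, consider the unnormalized qubit pair

$$
\sigma_s:=\begin{pmatrix}1&0\\0&s\end{pmatrix},\qquad
\rho_{t,s}:=|\xi\rangle\langle\xi|,\qquad
\xi:=\begin{pmatrix}\sqrt{(1-\kappa)t}\\ \sqrt{\kappa s}\end{pmatrix}.
$$

Since $\langle\xi,\sigma_s^{-1}\xi\rangle\le1$, we have $\rho_{t,s}\le\sigma_s$. Moreover,

$$
B_{t,s}(\alpha):=Q_\alpha(\rho_{t,s}\|\sigma_s)=\big((1-\kappa)t+\kappa s^{1/\alpha}\big)^\alpha\in(0,1].
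$$

For complex $z,m$ with $\operatorname{Re}z=\operatorname{Re}m=\eta$, and real $\alpha>0$, define

$$
J(\alpha):=\int_0^1\!\!\int_0^1B_{t,s}(\alpha)\,t^{z-1}s^{m-1}\,dt\,ds,
$$

$$
U(\alpha):=\int_0^1B_{1,s}(\alpha)\,s^{m-1}ds,\qquad
V(\alpha):=\int_0^1B_{t,1}(\alpha)\,t^{z-1}dt,\qquad N:=U+\alpha V.
$$

**Lemma III.1 (mixing identity).** *For every $\alpha>0$,*

$$
\big((1+m)\alpha+z\big)J(\alpha)=N(\alpha). \tag{6}
$$

*The function $N$ extends holomorphically to $\operatorname{Re}\alpha>0$, and uniformly in $\operatorname{Im}z$ and $\operatorname{Im}m$,*

$$
|N^{(j)}(\alpha)|\le C\big(|\alpha|+|\alpha|^{-3}\big),\qquad j=0,1,2. \tag{7}
$$

*Proof.* Direct differentiation gives

$$
t\,\partial_tB_{t,s}+\alpha s\,\partial_sB_{t,s}=\alpha B_{t,s},
$$

where both terms on the left are bounded in $t,s$. Integrating by parts against $t^{z-1}s^{m-1}$, we get $(U-zJ)+\alpha(V-mJ)=\alpha J$, which is (6).

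As $B_{t,1}(\alpha)=((1-\kappa)t+\kappa)^\alpha$, the function $V$ is holomorphic on the half-plane, and $V,V',V''$ are bounded there.

For $U$, let $w:=1-\kappa+\kappa s^v$ with $\operatorname{Re}v>0$. Then $|w|\le1$ and $\operatorname{Re}w\ge1/2$, so

$$
|\arg w|\le2|\operatorname{Im}w|\le2\kappa\,|\operatorname{Im}v|\,|\log s|.
$$

Since $|\operatorname{Im}\alpha|\,|\operatorname{Im}v|\le1$, the principal power $B_{1,s}(\alpha)=w^\alpha$ satisfies

$$
|w^\alpha|\le e^{|\operatorname{Im}\alpha||\arg w|}\le s^{-\eta/2}.
$$

The function $\Lambda(v):=\log w$ obeys $|\Lambda^{(j)}|\le C|\log s|^j$ for $j\le2$. The first two $\alpha$-derivatives of $\alpha\Lambda(1/\alpha)$ are $\Lambda-v\Lambda'$ and $v^3\Lambda''$. Therefore

$$
|\partial_\alpha^jB_{1,s}(\alpha)|\le Cs^{-\eta/2}(1+|\log s|)^2(1+|\alpha|^{-3}),\qquad j\le2.
$$

The right-hand side is integrable against $s^{\eta-1}ds$, and (7) follows. $\square$

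Although $z$ and $1+m$ both have positive real part, the point $-z/(1+m)$ can lie in the right half-plane. Given $\zeta\in Z\setminus\mathbb R$, we choose

$$
\beta:=\frac1\zeta,\qquad
\omega:=\frac{1+\eta+\eta\operatorname{Re}\zeta}{\operatorname{Im}\zeta},\qquad
z:=\eta+i\omega,\qquad m:=-z\zeta-1. \tag{8}
$$

Then $\operatorname{Re}m=\eta$, and (6) becomes

$$
-z\zeta\,J(\alpha)=\frac{N(\alpha)}{\alpha-\beta},\qquad\alpha>0. \tag{9}
$$

**Lemma III.2 (residue).** *With the choice (8) and $\vartheta:=\kappa/(1-\kappa)$,*

$$
N(\beta)=\beta\,\kappa^\beta\vartheta^{z}\,\frac{\Gamma(z)\Gamma(-\beta-z)}{\Gamma(-\beta)}\ne0,
\qquad
\frac{1+|z\zeta|}{|N(\beta)|}\le Ce^{\gamma/|\operatorname{Im}\zeta|}. \tag{10}
$$

*Proof.* We have $-\beta-z=m/\zeta\notin(-\infty,0]$, since $m$ and $\zeta$ have positive real parts. As $\vartheta<1$, the binomial series gives

$$
U(\beta)=(1-\kappa)^\beta\sum_{j\ge0}\binom\beta j\frac{\vartheta^j}{m+j\zeta}.
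$$

Hence

$$
\frac{N(\beta)}{\beta(1-\kappa)^\beta}
=\sum_{j\ge0}\binom\beta j\frac{\vartheta^j}{j-\beta-z}+\int_0^1(t+\vartheta)^\beta t^{z-1}dt. \tag{11}
$$

Keep $z$ fixed and regard the right-hand side as a meromorphic function of $\beta\in\mathbb C$. When $\operatorname{Re}(\beta+z)<0$, the series equals $\int_1^\infty(t+\vartheta)^\beta t^{z-1}dt$. The right-hand side is then Euler's beta integral, with value $\vartheta^{\beta+z}\Gamma(z)\Gamma(-\beta-z)/\Gamma(-\beta)$. Analytic continuation proves the formula in (10). The value is nonzero because $\beta$ is not real.

For the estimate, note that $\beta$ stays in a compact subset of the open right half-plane. Thus $|\beta\kappa^\beta\vartheta^z|$ is bounded below, and $|\Gamma(-\beta)|\le C/|\operatorname{Im}\zeta|\le C|\omega|$. In any fixed vertical strip, Stirling's formula gives

$$
|1/\Gamma(x+iy)|\le C(1+|y|)^Ce^{\pi|y|/2}.
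$$

Consequently $(1+|z\zeta|)/|N(\beta)|\le C(1+|\omega|)^Ce^{\pi|\omega|}$. The strict inequality in (5) absorbs the polynomial factor. $\square$

For real exponents, the mixture is a signed combination of classical functions.

**Lemma III.3 (positive background).** *Let $k_0(\tau,t,s):=(1+\tau)^{-2}(ts)^{\eta-1}$ on $Y:=[0,\infty)\times(0,1]^2$. Then*

$$
\alpha\mapsto\int_Ye^{-\alpha\tau}B_{t,s}(\alpha)\,k_0\,d\tau\,dt\,ds
$$

*belongs to $\mathcal C$.*

*Proof.* The function equals $J(\alpha)\int_0^\infty e^{-\alpha\tau}(1+\tau)^{-2}d\tau$ with $z=m=\eta$. It suffices to show that $J$ is the Laplace transform of a measure as in Lemma II.2(iii). Such transforms form an algebra. This algebra contains $V$, $1/((1+\eta)\alpha+\eta)$ and $\alpha/((1+\eta)\alpha+\eta)$, so by (6) it remains to treat $U$.

Put $b(r):=\eta r-\log(1-\kappa+\kappa e^{-r})$. The substitution $s=e^{-\alpha r}$ and an integration by parts give

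$$
U(\alpha)=\alpha\int_0^\infty e^{-\alpha b(r)}dr
=\frac1{b'(0)}+\int_0^\infty e^{-\alpha b(r)}\Big(\frac1{b'}\Big)'(r)\,dr.
$$

Here $b'\ge\eta$, $0\le b(r)\le\eta r+C$, and $(1/b')'(r)=O(e^{-r})$. Thus $U$ belongs to the algebra as well. $\square$

### B. The realization theorem

**Proposition III.4.** *Let $f$ be real and supported in $K$, with $\|f\|_T<\infty$. There are real measurable functions $k$ on $Y$ and $g$ on $[0,\infty)$ such that*

$$
0\le k\le C\|f\|_T\,k_0,\qquad |g(\tau)|\le C\|f\|_T\,(1+\tau)^{-2},
$$

*and, for every $\alpha>0$,*

$$
f(1/\alpha)=\int_Ye^{-\alpha\tau}B_{t,s}(\alpha)\,k\,d\tau\,dt\,ds+\int_0^\infty e^{-\alpha\tau}g(\tau)\,d\tau. \tag{12}
$$

*Proof.* Let $W(\alpha):=\alpha^5/(1+\alpha)^8$. On the right half-plane, $|W^{(j)}|\le C|\alpha|^3|1+\alpha|^{-6}$ for $j\le2$. Fix $\zeta\in Z\setminus\mathbb R$ and make the choice (8). By (7) and Lemma II.2(i), both $W$ and $W\cdot(N-N(\beta))$ have $\mathcal C$-norm at most $C$. By Lemma II.2(ii), so does

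$$
h_\zeta(\alpha):=W(\alpha)\,\frac{N(\alpha)-N(\beta)}{\alpha-\beta}.
$$

Now (9) yields

$$
\frac{W(\alpha)}{\alpha-\beta}=-\frac{z\zeta}{N(\beta)}\,W(\alpha)J(\alpha)-\frac{h_\zeta(\alpha)}{N(\beta)},\qquad\alpha>0. \tag{13}
$$

Insert the definition of $J$ and the densities of $W$ and $h_\zeta$. By (10), the right-hand side of (13) then has the form (12), with complex densities satisfying

$$
|k_\zeta|\le Ce^{\gamma/|\operatorname{Im}\zeta|}\,k_0,\qquad
|g_\zeta(\tau)|\le Ce^{\gamma/|\operatorname{Im}\zeta|}\,(1+\tau)^{-2}. \tag{14}
$$

These densities are jointly measurable, by the explicit formulas in the proof of Lemma II.2.

Apply Lemma II.1 to $f(v)/(vW(1/v))$, whose norm is at most $C\|f\|_T$ by (4). Since $v/(v-\zeta)=-\beta/(\alpha-\beta)$, we obtain

$$
f(1/\alpha)=-\int_Z\beta\,\phi(\zeta)\,\frac{W(\alpha)}{\alpha-\beta}\,dA(\zeta).
$$

The decay of $\phi$ compensates the growth in (14). By Fubini's theorem, (12) therefore holds with complex $k,g$ such that $|k|\le C_1\|f\|_Tk_0$ and $|g|\le C_1\|f\|_T(1+\tau)^{-2}$. We may replace both by their real parts.

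Finally, add $C_1\|f\|_Tk_0$ to $k$, which makes it nonnegative. By Lemma III.3, the change in (12) is cancelled by subtracting from $g$ a real function bounded by $C\|f\|_T(1+\tau)^{-2}$. $\square$

**Theorem III.5 (realization).** *Let $p,q$ be as in (2). For every compact $K\subset(0,\infty)$ and every $0<T<1/\pi$, there is a $\delta>0$ with the following property. If $f$ is real and supported in $K$, $f(1)=0$, and $\|f\|_T\le\delta$, then there are labelled qubit states $\rho\le\lambda\sigma$ such that*

$$
Q_\alpha(\rho\|\sigma)=Q_\alpha(p\|q)+f(1/\alpha)\qquad\text{for every }\alpha>0.
$$

*Proof.* Apply Proposition III.4 to $\lambda^{-1/v}f(v)$, whose norm is at most $C\delta$ by (4). Take as label space the disjoint union of $[0,\infty)$, $Y$ and a point $\infty$, with Lebesgue measure on the first two parts and unit mass on the third. Define

$$
\begin{aligned}
\sigma_\tau&:=\Big(\tfrac12(1+\tau)^{-2}+g(\tau)\Big)|0\rangle\langle0|,
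&\rho_\tau&:=\lambda e^{-\tau}\sigma_\tau,\\
\sigma_{(\tau,t,s)}&:=k(\tau,t,s)\begin{pmatrix}1&0\\0&s\end{pmatrix},
&\rho_{(\tau,t,s)}&:=\lambda e^{-\tau}k(\tau,t,s)\,\rho_{t,s},\\
\sigma_\infty&:=c\,|0\rangle\langle0|,
&\rho_\infty&:=0,
\end{aligned}
$$

where $c:=\frac12-\int g-\int_Y(1+s)k$.

For small $\delta$, all these matrices are positive semidefinite. The choice of $c$ makes $\sigma$ a state, and $\rho\le\lambda\sigma$ holds at each label. By homogeneity and (12),

$$
\begin{aligned}
Q_\alpha(\rho\|\sigma)
&=\lambda^\alpha\Big[\int_0^\infty e^{-\alpha\tau}\Big(\tfrac12(1+\tau)^{-2}+g\Big)d\tau+\int_Ye^{-\alpha\tau}B_{t,s}(\alpha)\,k\Big]\\
&=Q_\alpha(p\|q)+f(1/\alpha).
\end{aligned}
$$

At $\alpha=1$ this says that $\rho$ has total trace $1+f(1)=1$. $\square$

**Remark III.6.** Let $(\rho',\sigma')$ be any labelled pair and $0<\varepsilon<1$. Since $Q_\alpha$ is additive over direct sums, the pair $((1-\varepsilon)\rho'\oplus\varepsilon p,\ (1-\varepsilon)\sigma'\oplus\varepsilon q)$ admits the same perturbations of $Q_\alpha$, with $\varepsilon\delta$ in place of $\delta$. Thus, after enlarging the label space, pairs with this flexibility lie arbitrarily close to any given labelled pair.

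### C. Optimality of the constant

We first prove an estimate for matrices. Its proof uses the matrix version of the scaling integral behind Haagerup's $L^p$ spaces [19]. The notation of the previous two subsections is no longer in force.

**Theorem III.7 (derivative bounds).** *Let $0<a<b<\infty$, let $K\subset(1/b,1/a)$ be compact, and suppose that*

$$
\pi T>\max_{v\in K}w(v),\qquad w(v):=\frac1{1-av}+\frac1{bv-1}.
$$

*There is a constant $C=C(a,b,K,T)$ such that, for positive semidefinite matrices of any size with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$,*

$$
\Big|\frac{d^k}{dv^k}Q_{1/v}(\rho\|\sigma)\Big|\le C\,T^k(k!)^2\big(Q_a(\rho\|\sigma)+Q_b(\rho\|\sigma)\big),\qquad v\in K,\ k\ge0. \tag{15}
$$

*Proof.* Put $M:=Q_a+Q_b$. Let $\sigma=\sum_je^{-h_j}E_j$ be the spectral decomposition of $\sigma$ on its support. For $x\in\mathbb R$ and $z\in\mathbb C$, let

$$
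A_x(z):=e^{-zx}\rho^{1/2}\sigma^{z-1}\rho^{1/2}=\sum_je^{-z(h_j+x)}M_j,\qquad
M_j:=e^{h_j}\rho^{1/2}E_j\rho^{1/2}\ge0.
$$

Integrating separately for each eigenvalue, we find that for $v=1/\alpha>0$ and $t>0$,

$$
\int_{\mathbb R}e^x\operatorname{rank}\{A_x(v)>t\}\,dx=t^{-\alpha}Q_\alpha. \tag{16}
$$

For $a\le\alpha\le b$ we have $A_x(v)\le A_x(1/a)+A_x(1/b)$. Hence

$$
\operatorname{rank}\{A_x(v)>2\}\le\operatorname{rank}\{A_x(1/a)>1\}+\operatorname{rank}\{A_x(1/b)>1\},
$$

and (16) gives $Q_\alpha\le2^bM$.

*Step 1: compression.* Choose $\theta\in(0,1)$ with $\theta\pi T>\max_Kw$, and let $c:=\cos(\theta\pi/2)$. For $n\ge1$, let $P=P_{n,x}$ be the projection onto the intersection of the ranges of

$$
\{A_x(1/a)\le\tfrac c4e^{n/a}\}\qquad\text{and}\qquad\{A_x(1/b)\le\tfrac c4e^{n/b}\}.
$$

By (16), the rank $d_n(x)$ of $I-P$ satisfies

$$
\int e^xd_n(x)\,dx\le(4/c)^b\,e^{-n}M. \tag{17}
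$$

Let $z=v+iy$ belong to

$$
\Omega_n:=\{v+iy:\ 1/b<v<1/a,\ \ n\,w(v)|y|<\theta\pi\}.
$$

Call an index $j$ *inner* if $-n/(1-av)\le h_j+x\le n/(bv-1)$, and *outer* otherwise. For an outer index,

$$
e^{-v(h_j+x)}\le e^{-n/a}e^{-(h_j+x)/a}+e^{-n/b}e^{-(h_j+x)/b},
$$

and therefore $\sum_{j\text{ outer}}e^{-v(h_j+x)}PM_jP\le(c/2)I$.

The number $1$ and the numbers $e^{-z(h_j+x)}$ with inner $j$ lie in a sector of opening $\theta\pi$. If $e^{i\varphi}$ bisects this sector, then

$$
\operatorname{Re}\big[e^{-i\varphi}\big(I+PA_x(z)P\big)\big]\ge(c/2)I.
$$

Thus $R_{n,x}(z):=(I+PA_x(z)P)^{-1}$ is holomorphic on $\Omega_n$, with norm at most $2/c$.

*Step 2: holomorphic approximants.* Fix an integer $\ell>b$ and define

$$
G_n(z):=\frac{\Gamma(\ell)}{\Gamma(1+1/z)\Gamma(\ell-1/z)}\int_{\mathbb R}e^x\operatorname{Tr}\big(I-R_{n,x}(z)\big)^\ell\,dx,\qquad z\in\Omega_n.
$$

The prefactor is holomorphic and bounded, since $|1/z|\le b$.

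We can write $A_x(z)=X^*UX$ with $\|U\|\le1$ and $X^*X=A_x(v)$. The singular values therefore satisfy $s_{2j-1}(A_x(z))\le s_j(A_x(v))$. Also, $I-R_{n,x}=R_{n,x}PA_xP$ gives $s_j(I-R_{n,x}(z))\le(3/c)\min\{1,s_j(A_x(z))\}$. Hence

$$
\big|\operatorname{Tr}(I-R_{n,x}(z))^\ell\big|\le2(3/c)^\ell\sum_j\min\{1,s_j(A_x(v))\}^\ell .
$$

The last sum has integral $\frac{\ell}{\ell-1/v}Q_{1/v}$ against $e^x\,dx$, and the integral converges locally uniformly in $v$. So $G_n$ is holomorphic and $|G_n|\le CM$ on $\Omega_n$.

Compressing by $P_{n,x}$ changes $A_x(z)$ by a matrix of rank at most $2d_n(x)$. By the resolvent identity, $(I-R_{n+1,x})^\ell-(I-R_{n,x})^\ell$ has rank at most $2\ell(d_n+d_{n+1})$. Its norm is at most $2(3/c)^\ell$, so (17) gives

$$
|G_{n+1}-G_n|\le Ce^{-n}M\qquad\text{on }\Omega_{n+1}. \tag{18}
$$

For real $z=v$, the same argument compares $G_n(v)$ with the expression obtained by taking $P=I$. That expression equals $Q_{1/v}$, because for $t>0$,

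$$
\int_{\mathbb R}e^x\Big(\frac{te^{-vx}}{1+te^{-vx}}\Big)^\ell dx=t^\alpha\,\frac{\Gamma(1+\alpha)\Gamma(\ell-\alpha)}{\Gamma(\ell)}.
$$

Thus $G_n(v)\to Q_{1/v}$ on $(1/b,1/a)$.

*Step 3: Cauchy estimates.* There is an $n_0=n_0(a,b,K,T)$ such that, for $n\ge n_0$ and $v$ in a fixed neighbourhood of $K$, the closed disc of radius $1/(Tn)$ around $v$ lies in $\Omega_n$. Apply Cauchy's estimate to each term of

$$
Q_{1/v}=G_{n_0}(v)+\sum_{n>n_0}(G_n-G_{n-1})(v).
$$

By (18), the $k$th derivative is bounded by

$$
CM\,k!\sum_{n\ge n_0}(Tn)^ke^{-n}\le eCM\,T^k(k!)^2. \qquad\square
$$

**Corollary III.8 (optimality).** *Let $\rho,\sigma$ be labelled states of any dimension, or density operators on a separable Hilbert space. If (3) holds with a function $f$ of compact support in $(0,\infty)$, then $f$ is smooth and $\|f\|_T<\infty$ for every $T>1/\pi$.*

*Proof.* By (3), $Q_\alpha(\rho\|\sigma)$ is finite for every $\alpha>0$. For labelled states, smoothness and (15) follow by integrating over the label.

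For density operators, let $P_n:=\{\sigma>1/n\}$. Then

$$
Q_\alpha(P_n\rho P_n\|P_n\sigma P_n)=\operatorname{Tr}\big(\rho^{1/2}P_n\sigma^{v-1}\rho^{1/2}\big)^\alpha
$$

increases to $Q_\alpha(\rho\|\sigma)$; cf. [13]. Smoothness and (15) pass to the limit by the Arzelà–Ascoli theorem.

Finally, $w\to1$ uniformly on $\operatorname{supp}f$ as $a\to0$ and $b\to\infty$. Given $T>1/\pi$, we can therefore apply (15) to both $(\rho,\sigma)$ and $(p,q)$, and subtract. $\square$

**Remark III.9.** Every positive number occurs as $\inf\{T:\|f\|_T<\infty\}$ for some $f$ supported in a given open interval. Indeed, let $\varphi(x):=e^{-1/x}$ for $x>0$, and $\varphi(x):=0$ otherwise. The corresponding infimum near $0$ is finite by Cauchy's estimate and positive by Taylor's formula. Now rescale, translate, and multiply by a cutoff of Gevrey order $3/2$. Hence Theorem III.5 fails for every $T>1/\pi$ when $K$ has nonempty interior, and Corollary III.8 fails for every $T<1/\pi$.

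## IV. Strong converse exponents

### A. Local deformations

**Theorem IV.1.** *Let $p,q$ be as in (2). Let $h$ be a real Gevrey function of order $s\in(1,2)$, with compact support in $(D(p\|q),\infty)$. For every sufficiently small $|\varepsilon|$, there are labelled qubit states $\rho\le5\sigma$ such that*

$$
B_e^*(r|\rho\|\sigma)=B_e^*(r|p\|q)+\varepsilon h(r)\qquad\text{for every }r\ge0.
$$

*Proof.* Write $D:=D(p\|q)$ and $H(r):=B_e^*(r|p\|q)$, and let $\tilde\psi_0$ be the function in (1) for $(p,q)$. It is analytic, and $\tilde\psi_0'(0)=D$. With $\alpha=1/(1-u)$,

$$
\tilde\psi_0''(u)=\alpha^3\,\partial_\alpha^2\log Q_\alpha(p\|q)>0,
$$

since the last derivative is the variance of a non-constant random variable. As $Q_\alpha(p\|q)\sim\lambda^\alpha/(2\alpha)$ for $\alpha\to\infty$, convexity gives $\tilde\psi_0'(u)\to\infty$ as $u\nearrow1$. Thus $H=0$ on $[0,D]$. On $(D,\infty)$, the function $H$ is analytic, $H''>0$, and $H'$ has range $(0,1)$.

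Let $\operatorname{supp}h\subseteq[r_1,r_2]\subset(D,\infty)$ and $u_i:=H'(r_i)$. For small $|\varepsilon|$, the function $H_\varepsilon:=H+\varepsilon h$ also has positive second derivative on $(D,\infty)$, and $H_\varepsilon'$ has the same range. Define

$$
\Psi(u,\varepsilon):=\sup_{r\ge0}\{ur-H_\varepsilon(r)\},\qquad0<u<1.
$$

The maximizer is the solution of $H_\varepsilon'(r)=u$. By the implicit function theorem, $\Psi$ is Gevrey of order $s$ jointly in its two variables. It equals $\tilde\psi_0(u)$ if $\varepsilon=0$ or $u\notin[u_1,u_2]$. Therefore

$$
f_\varepsilon(v):=e^{\Psi(1-v,\varepsilon)/v}-e^{\Psi(1-v,0)/v},\qquad0<v<1,
$$

extended by zero, is supported in $K:=[1-u_2,1-u_1]$. By the mean value theorem in $\varepsilon$,

$$
|f_\varepsilon^{(k)}|\le|\varepsilon|\,C^{k+2}((k+1)!)^s .
$$

Since $s<2$, this gives $\|f_\varepsilon\|_{1/4}=O(|\varepsilon|)$.

Theorem III.5 now provides states with $\tilde\psi(u)=\Psi(u,\varepsilon)$ on $(0,1)$. As $H_\varepsilon$ is convex with slopes in $[0,1)$, formula (1) and Legendre duality show that their exponent is $H_\varepsilon$. $\square$

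The following consequence concerns finite-dimensional systems only. The point is that $\Delta$ does not depend on $\delta$.

**Corollary IV.2 (no dimension-independent extrapolation).** *Let $D(p\|q)<r_1<r_0<r_2$. There is a $\Delta>0$ such that for every $\delta>0$ there are finite-dimensional states $\rho'\le5\sigma'$ and distributions $p'\le5q'$ on a finite set with*

$$
\big|B_e^*(r|\rho'\|\sigma')-B_e^*(r|p'\|q')\big|\le\delta\qquad\text{for all }r\in[0,\infty)\setminus(r_1,r_2),
$$

*while $B_e^*(r_0|\rho'\|\sigma')-B_e^*(r_0|p'\|q')\ge\Delta$.*

*Proof.* Apply Theorem IV.1 with $\varepsilon>0$ and a bump function $h$ supported in $[r_1,r_2]$ and positive at $r_0$. Put $\Delta:=\varepsilon h(r_0)/2$.

Coarse-grain the label along an increasing sequence of finite partitions generating the $\sigma$-algebra. This gives finite-dimensional pairs $\rho_n\le5\sigma_n$. By [14], their functions $\tilde\psi_n$ increase to $\tilde\psi$ on $[0,1)$. All these functions extend continuously to $u=1$, with value $\sup_{\alpha>1}D_\alpha$. Interchanging the two suprema shows that the convergence also holds at $u=1$.

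By Dini's theorem the convergence is uniform, so by (1) the exponents converge uniformly in $r$. The same applies to $(p,q)$. It remains to take both approximations within $\min\{\delta,\Delta\}/2$. $\square$

### B. Integer orders and the direct domain

**Corollary IV.3.** *For every $\alpha_0>1$ there are labelled qubit states $\rho\le5\sigma$ such that*

$$
Q_\alpha(\rho\|\sigma)=Q_\alpha(p\|q)\quad\text{for all }\alpha\ge\alpha_0,\qquad\text{but}\qquad D(\rho\|\sigma)\ne D(p\|q).
$$

*Proof.* In Theorem III.5, take a small $f$ of Gevrey order $3/2$, supported in $(1/\alpha_0,2)$, with $f(1)=0$ and $f'(1)\neq0$. The relative entropy is the derivative of $Q_\alpha$ at $\alpha=1$ [11, 12], so $D(\rho\|\sigma)=D(p\|q)-f'(1)$. $\square$

**Remark IV.4.** For $\alpha_0\le2$, the numbers $\lambda^{-n}Q_n(\rho\|\sigma)$, $n=1,2,\ldots$, have a bounded holomorphic interpolation on $\operatorname{Re}\alpha>0$, namely $\lambda^{-\alpha}Q_\alpha(p\|q)$. It is unique by Carlson's theorem. So the continuation from the integers exists and is unambiguous, and it still gives the wrong relative entropy.

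The missing orders cannot be recovered even with full knowledge of $Q^{\rm(old)}_\alpha$, and hence of the Hoeffding divergences.

**Corollary IV.5.** *Let $1<\alpha_1<\alpha_2<\infty$. There are two pairs of labelled states of dimension $4$, both with finite max-relative entropy, whose functions $Q_\alpha^{\rm(old)}$ agree in $[0,\infty]$ for all $\alpha>0$, and whose functions $Q_\alpha$ differ exactly for $\alpha\in(\alpha_1,\alpha_2)$.*

*Proof.* Let $\mathsf C:=(p,q)$. Let $\mathsf E$ be a pair from Theorem III.5, with $f\ge0$ positive exactly on $(1/\alpha_2,1/\alpha_1)$. Let $\mathsf E_0$ be a pair of invertible, non-commuting qubit states, and let $\mathsf C_0$ be its pair of Nussbaum–Szkoła distributions. Then $Q_\alpha(\mathsf C_0)=Q^{\rm(old)}_\alpha(\mathsf E_0)$ for all $\alpha>0$. The pairs

$$
\tfrac12(\mathsf E\otimes\mathsf C_0)\oplus\tfrac12(\mathsf C\otimes\mathsf E_0)
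\qquad\text{and}\qquad
\tfrac12(\mathsf E\otimes\mathsf E_0)\oplus\tfrac12(\mathsf C\otimes\mathsf C_0)
$$

therefore have the same $Q^{\rm(old)}_\alpha$. Their functions $Q_\alpha$ differ by

$$
\tfrac12f(1/\alpha)\big[Q^{\rm(old)}_\alpha(\mathsf E_0)-Q_\alpha(\mathsf E_0)\big].
$$

The bracket is positive for $\alpha>1$, since the Araki–Lieb–Thirring inequality is strict for non-commuting matrices [20]. $\square$

## V. Conclusion

We have shown that the convexity obtained in [1] from the classical limit cannot be strengthened to a unique continuation principle that is uniform in the dimension. Near the classical pair (2), a qubit with a continuous label realizes every small, compactly supported perturbation of $Q_\alpha$ that preserves normalization and has derivative growth $T^k(k!)^2$ in $1/\alpha$, with $T<1/\pi$. Increasing the quantum dimension does not improve this constant. The strong converse exponent of (2) can thus be prescribed locally, within the limits of Theorem IV.1.

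Two questions remain open. Our results do not decide the endpoint $T=1/\pi$. Also, we do not know whether the exact identity (3), for all orders and with $f\neq0$, can be achieved by density operators on a separable Hilbert space.
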